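# A short proof for recommendation from partial rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recommender of Hémon, Largillier and Peyronnet asks a user to sort a few witness products, and returns the favorites of the committee member whose sorting is closest. Their main theorem bounds its probability of error and its running time.

We prove this theorem with one identity and one union bound, and obtain a smaller error term. The original analysis tacitly treats the sortings of different classes of users as independent and uniform. We need only a pairwise consequence of this assumption, and we show that the statement is false if nothing is assumed about the sortings.

## 1 Introduction & related work

A collaborative filtering algorithm predicts what a user will like from the tastes of other users. When users fall into a few large classes, it is enough to question a small random committee in detail. This idea appears in the work of Drineas, Kerenidis and Raghavan [2] and of Awerbuch *et al.* [3]. Hémon, Largillier and Peyronnet [1] match users to committee members using only the order in which they place a few products.

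The proof of their main result [1, Theorem 1] establishes two global properties. A coupon collector bound shows that the committee meets *every* class. A birthday computation, estimated through a power series, shows that the witness products separate *every pair* of classes. A lemma on permutations then identifies the member chosen by the algorithm. We know of no other proof of this theorem.

The theorem concerns one given user, so neither global property is needed. It suffices that the committee meets this user's class and that no other class is confused with it. This removes the birthday product and its expansion, the union bound over classes for the committee, and the need for mutual independence. It also replaces the approximations of [1] by inequalities valid for all parameter values.

The tools are standard. Our two causes of error are the one-user versions of those in [1]. Bounding the chance that a sample misses the neighborhood of one query is classical for nearest neighbor rules [4]. The identity we use is the one behind Spearman's rank correlation formula. For binary ratings, Bresler and Karzand [5] analyze a related algorithm in a model where the preferences of the classes are explicitly random.

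Section 2 fixes the notation, and section 3 states the conditions on the witness products and the committee. Section 4 contains the algorithm, the theorem and its whole proof. Section 5 shows that a condition on the sortings is necessary.

## 2 Framework and principle of the proof

### 2.1 Users and products

There are $m$ users and $n$ products. The users are split into $\theta$ fixed classes, and all members of a class rank the products in the same strict order. These rankings may be fixed or random. For a constant $r\ge 1$, let $\mathcal F_r(u)$ be the set of the $r$ favorite products of user $u$.

**Definition 1.** *A set of $r$ products is a good recommendation for $u$ if it meets $\mathcal F_r(u)$.*

The recommender uses a committee $C$ of users and a set $W$ of $w$ witness products, labeled $1,\dots,w$. The *sorting* $V_u$ of a user $u$ lists these labels in $u$'s order of preference. It is a permutation of $(1,\dots,w)$, and it is shared by the whole class of $u$.

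### 2.2 Principle of the proof

All sortings have the same Euclidean norm. Maximizing a scalar product, as the recommender does, therefore finds an exact match whenever there is one. An error then requires that the user's class is absent from the committee, or that another class has the same sorting.

## 3 Conditions on the partial information

### 3.1 The witness products

As in [1], $W$ is a uniformly random set of $w=\max(8,\lceil\sqrt\theta\,\rceil)$ products.

The introduction of [1] asks that classes be "sufficiently different", but the statement of the theorem does not make this precise. Its meaning appears in the proof of [1, Proposition 3], which starts from the formula

$$\Pr[\text{the $\theta$ classes have distinct sortings}]=\prod_{i=0}^{\theta-1}\frac{w!-i}{w!}.\tag{1}$$

This is the formula for $\theta$ independent uniform permutations. We keep only the following weaker property, which holds with equality in that model.

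**Condition A.** *If $u$ and $v$ belong to different classes, then $\Pr[V_u=V_v]\le 1/w!$.*

The probability is over $W$, and also over the rankings if they are random.

### 3.2 The committee

The committee consists of $|C|\geq 1$ uniformly drawn users, with or without replacement, chosen independently of $W$ and of the rankings. The constant $q$ of [1, section 3.2] measures how small a class may be.

**Condition B.** *Every class contains at least $m/(q\theta)$ users.*

## 4 The recommender

The initialization draws $W$ and $C$, and records $V_c$ and $\mathcal F_r(c)$ for each $c\in C$. The favorites are either extracted from utility values (case 1 in [1]) or asked for directly (case 2). Both cases are followed by the same algorithm.

**Algorithm** (from [1])

*Input:* the sorting $V_u$ of a user $u$.

1. Compute the score $\langle V_c,V_u\rangle$ of each $c\in C$.
2. Choose uniformly a member $c$ of maximum score.
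3. Output $\mathcal F_r(c)$.

**Theorem 1.** *Assume conditions A and B, and define $\varepsilon$ and $\eta$ by*

$$|C|=q\theta\ln(\theta/\varepsilon),\qquad \eta=1-e^{-w^4/(2\,w!)}.$$

*For any given user $u$, the algorithm outputs exactly $\mathcal F_r(u)$, and hence a good recommendation, with probability at least*

$$1-\frac{\varepsilon}{\theta}-\frac{\theta-1}{w!}\;\ge\;1-(\varepsilon+\eta).\tag{2}$$

*Moreover $\eta=o(1)$ as $\theta\to\infty$, and the running time is $O(\theta\sqrt\theta\ln(\theta/\varepsilon))$.*

*Proof.* Since $\|V_c\|=\|V_u\|$, the score of $c$ is

$$\langle V_c,V_u\rangle=\|V_u\|^2-\tfrac12\|V_c-V_u\|^2 .$$

So if $C$ meets the class of $u$, the chosen member has sorting $V_u$. The chosen member therefore lies in the class of $u$, and the output is $\mathcal F_r(u)$, unless one of two events occurs.

- *The committee misses the class of $u$.* By condition B, this has probability at most $\bigl(1-\frac1{q\theta}\bigr)^{|C|}\le e^{-|C|/(q\theta)}=\varepsilon/\theta$.
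- *One of the other $\theta-1$ classes has sorting $V_u$.* By condition A, this has probability at most $(\theta-1)/w!$.

This proves the first bound in (2), and the rest is arithmetic. The number $x=w^4/(2\,w!)$ equals $16/315$ at $w=8$, and at least halves each time $w$ increases by one. As $x\le1$, we have $x/2\le 1-e^{-x}\le x$. Hence $\eta=o(1)$ and

$$\eta\ge \frac{w^4}{4\,w!}\ge\frac{w^2}{w!}\ge\frac{\theta}{w!},$$

which gives the inequality in (2). Finally, the algorithm computes $|C|$ scalar products of length $w\le8\sqrt\theta$, so it takes time $O(|C|\,w)=O(\theta\sqrt\theta\ln(\theta/\varepsilon))$. ∎

The first bound in (2) does not use the particular value of $w$. Under conditions A and B, the error is thus at most $\delta$ as soon as $|C|\ge q\theta\ln(2/\delta)$ and $w!\ge2\theta/\delta$. For fixed $\delta$ and large $\theta$, a committee of size $O(\theta)$ and $O(\ln\theta/\ln\ln\theta)$ witness products suffice for a given user.

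The birthday product matters only when all users must be served correctly at once, as in [1, Corollary 1]. For completeness, we recover that statement too, with the same $\varepsilon$ and $\eta$ (proof in the appendix).

**Corollary 1.** *Assume condition B and, in place of condition A, formula (1). With probability at least $1-(\varepsilon+\eta)$, all users simultaneously receive good recommendations. If $|C|$ and $w$ are bounded, the total time is $O(m+n)$ in case 1 and $O(m)$ in case 2.*

## 5 Necessity of a condition on the sortings

One might read [1, Theorem 1] as a claim about arbitrary fixed rankings, with only the algorithm's choices being random. That claim is false for every $\theta\ge2$.

**Proposition 1.** *Let $\theta\ge2$ and $n\ge10\,w\theta r$. There are fixed, distinct rankings for $\theta$ classes of equal size such that, whatever the size of the committee, each user receives a good recommendation with probability at most $1/\theta+1/10$.*

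*Proof.* Take disjoint sets $B_1,\dots,B_\theta$ of $r$ products each, and fix a reference order on all products. Class $i$ obtains its ranking from the reference order by moving $B_i$ to the front.

The set $W$ meets $B_1\cup\dots\cup B_\theta$ with probability at most $w\theta r/n\le1/10$. Otherwise all users have the same sorting and all scores are tied. The chosen member is then a uniformly random user, and lies in the class of $u$ with probability $1/\theta$. A member of any other class recommends a set disjoint from $\mathcal F_r(u)$. ∎

In this example condition B holds with $q=1$, and the success probability is at most $0.6$. Yet $1-(\varepsilon+\eta)>0.8$ whenever $\varepsilon\le0.1$, because $\eta\le16/315$.

## 6 Conclusion

The guarantee of [1] follows from looking only at the class of the user being served. The algorithm, its parameters and its running time are unchanged. The proof uses less than the probabilistic model of the original analysis, and it improves the error bound from $\varepsilon+\eta$ to $\varepsilon/\theta+(\theta-1)/w!$.

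## 7 Appendix

*Proof (of corollary 1).* By the score identity in the proof of theorem 1, every user $u$ receives $\mathcal F_r(u)$ if the committee meets all classes and the classes have distinct sortings. The first property fails with probability at most $\theta\cdot\varepsilon/\theta=\varepsilon$.

Let $p$ be the probability of the second property, and put $N=w!$. Since $w^4/(2\,w!)\le16/315$, we have $\theta^2\le w^4\le N$, and therefore $(\theta-1)/(N-\theta)\le\theta/N$. By (1),

$$\frac1p=\prod_{i=0}^{\theta-1}\Bigl(1+\frac{i}{N-i}\Bigr)\le\exp\Bigl(\frac{\theta(\theta-1)}{2(N-\theta)}\Bigr)\le\exp\Bigl(\frac{\theta^2}{2N}\Bigr)\le\frac1{1-\eta}.$$

So the second property fails with probability at most $\eta$.

When $|C|$ and $w$ are bounded, each user costs $O(1)$ time. In case 1, extracting the favorites of the committee adds $O(r\,|C|\,n)=O(n)$. ∎
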